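\documentclass[oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}

\begin{document}

\title[A Short Analysis of Randomized ALS]{Randomized Alternating Least Squares:
A Short Proof of the Accuracy and Conditioning Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Alternating Least Squares; Randomized Projection; Sub-Gaussian Matrices; Extreme Singular Values}

\begin{abstract}
This paper gives a short, self-contained proof of the two guarantees obtained by Reynolds, Doostan and Beylkin for randomized alternating least squares (ALS). The first bounds the residual of each randomized solve, and the second bounds the condition number of its matrix. We derive both by estimating one even moment of a bilinear form at two Gaussian vectors. The tools are the multinomial theorem, the moments of a Gaussian vector and Markov's inequality. No net, moment generating function, variational principle or result of random matrix theory is used. The bounds hold in their original generality, with explicit constants.
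\end{abstract}

\maketitle

\section{Introduction}

Computations with functions of many variables often store them as canonical tensors, that is, as short sums of outer products of vectors. Arithmetic lengthens these sums, and the alternating least squares (ALS) algorithm shortens them again by fitting one direction at a time. Each fit is usually computed from normal equations, which square the condition number. Reynolds, Doostan and Beylkin \cite{RDB} proposed contracting against a random tensor instead. They proved that, with high probability, the resulting residual is nearly optimal \cite[Theorem 12]{RDB} and the condition number is at most about the square root of the usual one \cite[Theorem 14 and the bound following it]{RDB}.

The difficulty in both results lies in a theorem of Vershynin \cite[Theorem 5.39]{V} on the extreme singular values of a matrix with independent sub-Gaussian rows. Its standard proof, outlined in \cite{RDB}, combines a net on the sphere, Bernstein's inequality and a union bound. Zhivotovskiy \cite[Proposition 2]{Z} replaces the net by the variational formula for entropy. Bahmani \cite{Bah} develops a variational tail bound from moments of one-dimensional marginals, and applies it to random matrices with Gaussian test vectors. Webb and Lynch-Davies \cite{WL} obtain sharp leading constants through a longer argument with resolvent barriers.

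We show that one direct calculation suffices. Let $H$ be the difference between the random Gram matrix and its mean, and let $\vg,\vh$ be Gaussian vectors. We average $(\vg^{T}H\vh)^{2q}/(2q)!$ in two orders. Averaging first over $\vg$ and $\vh$ gives at least $2^{-q}\|H\|^{2q}$. If we average first over $H$, the factorials in the multinomial theorem cancel the growth of the moments, and it only remains to count the non-zero terms.

The devices involved are classical. Barvinok \cite{Bar} estimates maxima of polynomials by their high moments, and Barvinok and Blekherman \cite{BB} use this to bound averages of maxima. Averaging over random directions also underlies the comparison of weak and strong Euclidean moments, see \cite{G,LN}. Expanding an even power of an independent sum is the usual proof of Khintchine's inequality. The closest earlier approach to random matrices that we know of is \cite{Bah}. Our contribution is the reduction of the whole analysis to the calculation in Lemma~\ref{lem:moment}.

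Section~\ref{sec:background} fixes notation and recalls the randomized least squares problem. Section~\ref{sec:analysis} contains the moment estimate, followed by the accuracy and conditioning theorems. Section~\ref{sec:discussion} compares the argument with earlier ones.

\section{Notation and Background}\label{sec:background}

\subsection{Notation}

We write $\|\cdot\|_2$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm. The maximum and minimum of $\|B\vz\|_2$ over unit vectors $\vz$ are $\sigma_{\max}(B)$ and $\sigma_{\min}(B)$, and their ratio is $\kappa(B)$. A subscript on $\E$ lists the variables being averaged.

\subsection{The randomized ALS step}

Consider a tensor of size $M_1\times\dots\times M_d$ and an approximation of separation rank $r$. Updating direction $k$ requires solving problems of the form
\[
\min_{\vy\in\R^r}\|A\vy-\vb\|_2,\qquad A\in\R^{M\times r},\quad M=\prod_{i\ne k}M_i .
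\]
We regard $A$ and $\vb$ as fixed. Standard ALS works with the matrix $B_k^{ALS}=A^TA$. Randomized ALS minimizes $\|R^T(A\vx-\vb)\|_2$, so its matrix is $B_k=R^TA$. Here $R\in\R^{M\times r'}$ is the Khatri--Rao product
\[
R(j,l)=\prod_{i\ne k}R_i(j_i,l),\qquad j=(j_i)_{i\ne k},
\]
where the numbers $R_i(j_i,l)$ are independent uniform signs. The columns of $R$ are bounded and independent. Since $\E\,R(j,l)R(j',l)=\prod_{i\ne k}\delta_{j_ij_i'}$, they satisfy
\begin{equation}\label{eq:iso}
\E\,R(:,l)R(:,l)^T=I .
\end{equation}
The results below apply to any $R$ with independent sub-Gaussian columns satisfying \eqref{eq:iso}.

\subsection{Definitions and Gaussian moments}

We use the same conventions as \cite{RDB,V}.

\begin{defn}
A random vector $X\in\R^n$ is \emph{isotropic} if $\E XX^T=I$. Its \emph{sub-Gaussian norm} $\|X\|_{\psi_2}$ is the least $K$ such that
\begin{equation}\label{eq:subg}
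\bigl(\E|\langle X,\vz\rangle|^p\bigr)^{1/p}\le K\sqrt p\,\|\vz\|_2
\qquad\text{for all }p\ge1,\ \vz\in\R^n .
\end{equation}
\end{defn}

Taking $p=2$ shows that $K^2\ge1/2$ for an isotropic vector.

For a standard Gaussian vector $\vg\in\R^n$ and an integer $q\ge1$, the moments of the normal and chi-square distributions are
\begin{equation}\label{eq:gauss}
\E\langle\vg,\vz\rangle^{2q}=\mu_q\|\vz\|_2^{2q},\qquad
\E\|\vg\|_2^{2q}=n(n+2)\cdots(n+2q-2),
\end{equation}
where $\mu_q=1\cdot3\cdots(2q-1)$. Note that $(2q)!=2^q\,q!\,\mu_q\le2^q\mu_q^2$.

\section{Analysis of the randomized ALS algorithm}\label{sec:analysis}

\subsection{A moment estimate}

In this subsection, $W$ is an $N\times n$ matrix whose rows $X_1,\dots,X_N$ are independent and isotropic, with $\|X_i\|_{\psi_2}\le K$. They need not be centered or identically distributed. We set
\[
H=W^TW-NI=\sum_{i=1}^N\bigl(X_iX_i^T-I\bigr),\qquad C=256K^2 .
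\]

\begin{lem}\label{lem:moment}
For every integer $q\ge n$, with $m=\max(N,q)$,
\[
\E\|H\|^{2q}\le e^{-q}\,(C^2qm)^q .
\]
\end{lem}

\begin{proof}
Let $\vg,\vh\in\R^n$ be standard Gaussian vectors, independent of each other and of $W$.

First fix $W$. A unit eigenvector $\vu$ of $H$ for an eigenvalue of largest modulus satisfies $\|H\vh\|_2\ge\|H\|\,|\langle\vh,\vu\rangle|$. Using the first identity in \eqref{eq:gauss} twice, we get
\begin{equation}\label{eq:lower}
\E_{\vg,\vh}\frac{(\vg^TH\vh)^{2q}}{(2q)!}
=\frac{\mu_q}{(2q)!}\,\E_{\vh}\|H\vh\|_2^{2q}
\ge\frac{\mu_q^2}{(2q)!}\,\|H\|^{2q}
\ge2^{-q}\|H\|^{2q}.
\end{equation}

Now fix $\vg$ and $\vh$ instead. Then $\vg^TH\vh$ is the sum of the independent, mean zero variables $Y_i=\langle X_i,\vg\rangle\langle X_i,\vh\rangle-\langle\vg,\vh\rangle$. By the Cauchy--Schwarz inequality and \eqref{eq:subg}, the product in $Y_i$ has $L^p$ norm at most $2pK^2\|\vg\|_2\|\vh\|_2$, and subtracting the mean at most doubles this. Since $p^p\le e^pp!$, for all integers $p\ge1$ we have
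\[
\E_W|Y_i|^p\le p!\,L^p,\qquad L=4eK^2\|\vg\|_2\|\vh\|_2 .
\]
Hence each term of the multinomial expansion
\[
\E_W\frac{(\vg^TH\vh)^{2q}}{(2q)!}
=\sum_{p_1+\dots+p_N=2q}\ \prod_{i=1}^N\frac{\E_WY_i^{p_i}}{p_i!}
\]
is at most $L^{2q}$. A term vanishes if some $p_i=1$, so a non-zero term has at most $q$ positive exponents. It is determined by their positions and by the ordered list of their values, which is one of the $2^{2q-1}$ compositions of $2q$. As $q/m\le1$, the number of non-zero terms is at most
\[
4^q\sum_{j\le q}\binom Nj
\le4^q\Bigl(\frac mq\Bigr)^q\Bigl(1+\frac qm\Bigr)^N
\le\Bigl(\frac{4em}q\Bigr)^q .
\]

Finally, $\E\|\vg\|_2^{2q}\le(3q)^q$ by \eqref{eq:gauss}, because $n\le q$. Taking the expectation of \eqref{eq:lower} and exchanging the order of averaging gives
\[
\E\|H\|^{2q}\le2^q\Bigl(\frac{4em}q\Bigr)^q(4eK^2)^{2q}(3q)^{2q}
=\bigl(1152\,e^3K^4qm\bigr)^q .
\]
The lemma follows since $1152\,e^4<256^2$.
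\end{proof}

Markov's inequality turns this estimate into Vershynin's theorem.

\begin{lem}\label{lem:norms}
For every $t\ge0$, with probability at least $1-\exp(-t^2/C^2)$,
\[
\bigl|\,\|W\vz\|_2-\sqrt N\,\|\vz\|_2\bigr|\le\bigl(C\sqrt n+t\bigr)\|\vz\|_2
\qquad\text{for all }\vz\in\R^n .
\]
\end{lem}

\begin{proof}
Take $q=n+\lfloor t^2/C^2\rfloor$ and $s=C\sqrt q$, so that $q\ge t^2/C^2$ and $\sqrt q\le s\le C\sqrt n+t$. Suppose that $a=\|W\vz\|_2$ satisfies $|a-\sqrt N|>s$ for some unit vector $\vz$. Then $a+\sqrt N\ge\max(\sqrt N,s)\ge\sqrt m$, and therefore
\[
\|H\|\ge|\vz^TH\vz|=|a-\sqrt N|\,(a+\sqrt N)>C\sqrt{qm}.
\]
By Lemma~\ref{lem:moment} and Markov's inequality, this has probability at most $e^{-q}$.
\end{proof}

\subsection{Accuracy of the randomized solve}

We can now prove the convergence result \cite[Theorem 12]{RDB}. The deduction is the standard one for subspace embeddings, see \cite{S}.

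\begin{thm}\label{thm:accuracy}
Let $\vx$ minimize $\|R^T(A\vx-\vb)\|_2$ and let $\vy$ minimize $\|A\vy-\vb\|_2$. Let the columns of $Q$ be an orthonormal basis for the range of $[A\mid\vb]$, and set
\[
K=\max_l\|Q^TR(:,l)\|_{\psi_2},\qquad C=256K^2,\qquad c=C^{-2}.
\]
For every $t\ge0$ such that $\delta=C\sqrt{(r+1)/r'}+t/\sqrt{r'}<1$, with probability at least $1-\exp(-ct^2)$,
\[
\|A\vx-\vb\|_2\le\frac{1+\delta}{1-\delta}\,\|A\vy-\vb\|_2 .
\]
\end{thm}

\begin{proof}
We may assume $[A\mid\vb]\ne0$. The matrix $W=R^TQ$ has at most $r+1$ columns, and its $r'$ independent rows are isotropic by \eqref{eq:iso}. Both residuals have the form $Q\vz$, and $\|Q\vz\|_2=\|\vz\|_2$. On the event of Lemma~\ref{lem:norms} we thus have
\[
(1-\delta)\|A\vx-\vb\|_2
\le\frac{\|R^T(A\vx-\vb)\|_2}{\sqrt{r'}}
\le\frac{\|R^T(A\vy-\vb)\|_2}{\sqrt{r'}}
\le(1+\delta)\|A\vy-\vb\|_2 .\qedhere
\]
\end{proof}

\subsection{The condition number of $B_k$}

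The next result is \cite[Theorem 14]{RDB}. As there and in \cite[Remark 5.40]{V}, we change variables to make the rows isotropic.

\begin{thm}\label{thm:conditioning}
Let $B$ be an $N\times n$ matrix with independent rows of sub-Gaussian norm at most $K$ and a common non-singular second moment matrix $\Sigma$. Set $C=256K^2\|\Sigma^{-1/2}\|^2$ and $c=C^{-2}$. For every $t\ge0$, with probability at least $1-\exp(-ct^2)$,
\begin{align*}
\sigma_{\min}(B)&\ge\sigma_{\min}(\Sigma^{1/2})\,\bigl(\sqrt N-C\sqrt n-t\bigr),\\
\sigma_{\max}(B)&\le\sigma_{\max}(\Sigma^{1/2})\,\bigl(\sqrt N+C\sqrt n+t\bigr).
\end{align*}
\end{thm}

\begin{proof}
The rows of $W=B\Sigma^{-1/2}$ are isotropic, and by \eqref{eq:subg} their sub-Gaussian norms are at most $K\|\Sigma^{-1/2}\|$. On the event of Lemma~\ref{lem:norms}, the norm of $B\vz=W\Sigma^{1/2}\vz$ lies between the two numbers $\bigl(\sqrt N\pm(C\sqrt n+t)\bigr)\|\Sigma^{1/2}\vz\|_2$. Take the minimum and maximum over unit vectors $\vz$, noting that the lower bound is trivial when it is negative.
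\end{proof}

By \eqref{eq:iso}, the rows of $B_k=R^TA$ have second moment matrix $A^TA=B_k^{ALS}$. If this matrix is non-singular, dividing the two bounds of Theorem~\ref{thm:conditioning} gives the conditioning guarantee of \cite{RDB}: with probability at least $1-\exp(-ct^2)$,
\begin{equation}\label{eq:cond}
\kappa(B_k)\le\frac{1+C\sqrt{r/r'}+t/\sqrt{r'}}{1-C\sqrt{r/r'}-t/\sqrt{r'}}\;
\kappa\Bigl(\bigl(B_k^{ALS}\bigr)^{1/2}\Bigr),
\end{equation}
provided that the denominator is positive.

\begin{rem}
Positivity of the denominators in Theorem~\ref{thm:accuracy} and \eqref{eq:cond} is implicit in \cite{RDB}, since otherwise the factors are negative or undefined. The common non-singular $\Sigma$ is implicit there as well. We do not need the assumptions of \cite{RDB} that $R^TQ$ has full rank and that $r'\le M$, and our failure probability has no factor $2$.
\end{rem}

\section{Discussion and conclusions}\label{sec:discussion}

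We have derived both guarantees for randomized ALS from the definition \eqref{eq:subg} and the Gaussian moments \eqref{eq:gauss}. Starting from the same definition, the proof in \cite{RDB,V} constructs a net by a packing argument, compares the spectral norm with a maximum over the net, and takes a union bound. The single line \eqref{eq:lower} replaces these three steps. That proof also passes from moments to a moment generating function, and then optimizes a Chernoff bound in two regimes to obtain Bernstein's inequality. Here the moments are used as given, and a count of terms does that work.

The proof in \cite{Z} avoids nets but keeps the moment generating function estimate. It also needs entropy duality, the PAC-Bayesian inequality derived from it, and a choice of prior and posterior distributions. Its statement restricts the size of the deviation, whereas Lemma~\ref{lem:norms} treats all $N$, $n$ and $t$ at once. Our argument shares Gaussian test vectors and marginal moments with \cite{Bah}, but does not pass through a general variational bound.

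The price of the shorter proof is a large numerical constant. The theorems of \cite{RDB} leave the constants unspecified, so nothing in them is lost, but \cite{WL} is the better source for numerical values. As in \cite{RDB}, the parameter $K$ may also grow with the size of the tensor. Embedding bounds that exploit the Khatri--Rao structure to avoid this dependence are given in \cite{BM}. We leave open whether they admit a proof as direct as that of Lemma~\ref{lem:moment}.

\end{document}
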